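# How to Set the Position Factor of p-ListMLE: An exp(Θ(√n)) Barrier for Arbitrary Label Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Position-aware ListMLE (p-ListMLE) multiplies the $i$-th step of the Plackett-Luce log-likelihood by a non-increasing factor $\alpha_i$. It is consistent in a rank-differentiable probability space (RDPS), but this does not say how many lists it needs or which factor to choose. We study both questions for one query with $n$ objects and unrestricted scores. We ask only that the learned ranking agree with its own large-sample limit on pairs whose limiting scores differ by at least one. In the worst case over label distributions, every position factor needs $e^{\Omega(\sqrt n)}$ lists, and $e^{O(\sqrt n)}$ lists suffice for $\alpha_i=e^{-i/\sqrt n}$. Both ListMLE and the recommended factor $2^{n-i}-1$ need $e^{\Theta(n)}$. Under RDPS, the worst-case sample complexity is $\alpha_1/\alpha_{n-1}$, up to logarithms and factors polynomial in $n$. The bounds extend to the top $k$ positions and need no assumption on the range of the scores.

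## 1 INTRODUCTION

Listwise methods for learning to rank fit a scoring function to whole ordered lists. ListMLE [14] does so by maximizing the Plackett-Luce likelihood. Since the first positions matter most to users, Lan et al. [9] proposed p-ListMLE, which weights the steps of this likelihood by a decreasing position factor $\alpha$. They proved consistency with a weighted pairwise disagreement loss under the RDPS assumption of [7], and recommended $\alpha_i=2^{n-i}-1$. They left open how theory should guide the choice of $\alpha$.

Earlier statistical work does not settle this choice. Generalization bounds for ListMLE [8] control the surrogate risk over a bounded function class. Estimation bounds for the Plackett-Luce likelihood [3, 4, 11] assume that the model is correct and the scores are bounded. Goswami [2] gives a comparison for the Fisher information that is free of the score range, again under the model. Alovisetti et al. [1] show that observing only the winner is costly when some objects rarely win. We know of no bound that covers arbitrary label distributions and tracks the position factor.

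This paper asks how far the consistency theorem of [9] can be improved, either by making it quantitative or by dropping RDPS. Without RDPS the limiting ranking need not be optimal. We therefore ask only that p-ListMLE recover its own limit, on pairs that are separated by a unit score margin and whose higher object is in the top $k$. For one query with unrestricted scores, the worst-case cost is governed by two numbers: the ratio $\rho_k=\alpha_1/\alpha_k$, and a horizon $\tau_k$ that measures how long $\alpha$ stays nearly constant.

Our contributions are the following.

(1) For arbitrary distributions, the sample complexity is $\exp(\Theta(\tau_k+\ln\rho_k))$ up to factors polynomial in $n$. The lower bound holds for every procedure that estimates the limiting order.

(2) The two terms cannot both be small. The best possible complexity is $e^{\Theta(\sqrt k)}$ up to factors polynomial in $n$, and $\alpha_i=e^{-i/\sqrt k}$ attains it.

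(3) Under RDPS the horizon drops out, and the complexity is $\rho_k$ up to logarithms and factors polynomial in $n$. It is polynomial for ListMLE and exponential in $k$ for the recommended factor.

The lower bounds use Le Cam's two-point method [12]. The idea of cancelling two nearly linear logistic losses appears in Hazan et al. [5], where the features and the score range can be chosen. Here every observation ranks every object, so the lists themselves must create the score range. The upper bounds use the flow-balance view of the likelihood equations [10]. Their main new ingredient, Theorem 3, bounds a pairwise exposure similar to that of [2] without assuming the Plackett-Luce model.

Section 2 gives the background and Section 3 describes the two obstacles. Section 4 states the main results and proves the lower bounds. Section 5 proves the upper bounds, and Section 6 concludes.

## 2 BACKGROUNDS

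### 2.1 p-ListMLE

A list $\pi=(\pi_1,\dots,\pi_n)$ is an ordering of $n$ objects, and $y_a$ is the position of object $a$. For scores $s\in\mathbb R^n$ put $w_a=e^{s_a}$ and $w(S)=\sum_{a\in S}w_a$. At step $i$, the remaining set, its weight and the choice probabilities are

$$S_i=\{\pi_i,\dots,\pi_n\},\qquad W_i=w(S_i),\qquad p_i(a)=\frac{w_a}{W_i}\,I_{\{a\in S_i\}}.$$

A *position factor* is a sequence $\alpha_1\ge\dots\ge\alpha_n\ge0$ with $\alpha_1>0$. The loss and the risk under a distribution $P$ on lists are

$$L_p(s,\pi)=-\sum_{i}\alpha_i\ln p_i(\pi_i),\qquad R_P(s)=\mathbb E\,L_p(s,\pi).$$

The last step has zero loss, so we set $\alpha_n=0$. ListMLE has $\alpha_i=1$ for $i<n$, and top-$k$ ListMLE [13] has $\alpha_i=I_{\{i\le k\}}$.

Call $P$ *regular* if $R_P$ has a minimizer. The minimizer is then unique up to a common shift, because the first step is strictly convex modulo shifts. We call its entries the *limiting scores*.

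Every $P$ with full support is regular, since $L_p\ge\alpha_1(\max_a s_a-s_{\pi_1})$. If $\alpha_{n-1}>0$, it also suffices that the relation "$a$ precedes $b$ in some list of the support" be strongly connected (cf. [6]). Indeed, such a list has $L_p\ge\alpha_{n-1}(s_b-s_a)$.

For a function $h$ on the objects write $p_i(h)=\sum_a p_i(a)h(a)$. At the limiting scores the derivative in direction $h$ vanishes:

$$\mathbb E\sum_i\alpha_i\big(p_i(h)-h(\pi_i)\big)=0. \tag{1}$$

In particular,

$$G_a:=\mathbb E\,\alpha_{y_a}=\mathbb E\sum_i\alpha_ip_i(a). \tag{2}$$

### 2.2 Rank-Differentiability

For permutation labels, the assumption of [7, 9] reads as follows.

**Definition 1.** *$P$ is rank-differentiable if the objects can be numbered so that the following holds for all $a<b$. Exchanging $a$ and $b$ in a list where $b$ precedes $a$ never lowers its probability, and raises it for at least one such list. We call this numbering the reference order.*

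### 2.3 Sample Complexity

Let $\hat R$ be the average loss on $N$ independent lists from $P$. We say that the sample *places $a$ above $b$* if

$$\inf_{s:\,s_a\le s_b}\hat R(s)>\inf_s\hat R(s).$$

This means that all sufficiently accurate minimizers of $\hat R$ rank $a$ above $b$, whether or not the infimum is attained.

**Definition 2.** *Let $s$ be the limiting scores of a regular $P$. A pair $(a,b)$ is $k$-clear if $s_a\ge s_b+1$ and at most $k$ objects have score at least $s_a$. The sample succeeds if it places $a$ above $b$ for all $k$-clear pairs.*

*Let $N_k(\alpha)$ be the least $N_0\ge1$ such that, for all regular $P$ and all $N\ge N_0$, the sample succeeds with probability at least $3/4$. Define $N_k^{\rm RD}(\alpha)$ in the same way over regular rank-differentiable $P$.*

Throughout, $2\le k\le n-1$ and $\alpha_k>0$. The case $k=n-1$ covers the whole ranking.

## 3 MOTIVATIONS

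This section is informal. Both effects are proved in Section 4.

### 3.1 A Case with Two Lists

Consider objects $0,1,\dots,9m$ and the lists

$$\pi^A=(0,1,2,\dots,9m),\qquad \pi^B=(2,\dots,3m,\ 1,\ 3m+1,\dots,9m,\ 0). \tag{3}$$

Suppose that $\alpha$ is nearly constant and $\pi^B$ has probability about $1/(6m)$. The common list spreads the scores of $1,\dots,3m$ over an interval of length $\Omega(m)$.

Place object $0$ well inside this interval. In $\pi^A$ it precedes a much heavier object, which pushes its score up with almost constant force. In $\pi^B$ it follows $6m$ much lighter objects, which push it down with almost constant force. It never competes closely with objects of similar score, because the heavy object $1$ is present whenever they meet. When the two forces cancel, the risk is exponentially flat in $s_0$.

### 3.2 The Cost of a Steep Factor

A rapidly decreasing factor prevents this effect but creates another. One appearance in position $1$ now counts as much as $\alpha_1/\alpha_k$ appearances in position $k$. Very rare lists can therefore decide the order at position $k$.

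## 4 SAMPLE COMPLEXITY OF p-ListMLE

### 4.1 Main Results

**Definition 3.** *The ratio is $\rho_k=\alpha_1/\alpha_k$. For $1\le a\le n-1$, the horizon $\tau_a$ is the least $\tau\ge0$ such that $\sum_{l=i+1}^{a}\alpha_l\le\tau\alpha_i$ for all $i$.*

The horizon is non-decreasing in $a$. We write $\tilde O(X)$ for $O(X\ln^2X)$. All implied constants are absolute.

**Theorem 1.** *For every position factor,*

$$\max\Big\{\frac{\rho_k}{16k},\ 10^{-8}e^{\tau_k/111}\Big\}\le N_k(\alpha)\le\tilde O\big(n^{15}\rho_k^2\,(2e)^{2\tau_k}\big).$$

*Moreover, $N_k(\alpha)\le\tilde O\big(n^{12}\rho_k\,(2e)^{2\tau_{n-1}}\big)$.*

**Theorem 2.** *For every position factor, $\rho_k/(16k)\le N_k^{\rm RD}(\alpha)\le\tilde O(n^{18}\rho_k)$.*

The lower bounds in both theorems remain true for any procedure that must output a ranking respecting the $k$-clear pairs.

**Corollary 1.** *Every position factor has $\ln N_k(\alpha)\ge\sqrt k/56-O(\ln k)$. The factor $\alpha_i=e^{-i/\sqrt k}$ has $\ln N_k(\alpha)\le6\sqrt k+O(\ln n)$. In particular, $\min_\alpha N_{n-1}(\alpha)=e^{\Theta(\sqrt n)}$.*

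*Proof.* Let $A_i=\sum_{l=i}^k\alpha_l$. Then $A_i\ge(1+1/\tau_k)A_{i+1}$, so $k\alpha_1\ge A_1\ge(1+1/\tau_k)^{k-1}\alpha_k$. Hence

$$1+\tau_k+\ln(k\rho_k)\ \ge\ 1+\tau_k+\frac{k-1}{1+\tau_k}\ \ge\ 2\sqrt{k-1}.$$

By Theorem 1 the left side is at most $112\ln N_k+O(\ln k)$. For $\alpha_i=e^{-i/\sqrt k}$, both $\tau_k$ and $\ln\rho_k$ are at most $\sqrt k$, and $2+2\ln(2e)<6$. □

### 4.2 Lower Bound from the Ratio

We first show how to place a small instance at chosen positions. Let $Q$ be a distribution on lists of $r$ *core* objects, regular for the factor $(\alpha_i,\dots,\alpha_{i+r-2},0)$. Extend each list by $i-1$ fixed objects in front and the other $n-r-i+1$ objects behind, always in the same order. Call the result $\bar Q$. Let $Q^\zeta=(1-\zeta)\bar Q+\zeta\cdot\text{Uniform}$, which is regular for $\zeta>0$.

**Lemma 1.** *As $\zeta\to0$, the limiting score differences between core objects under $Q^\zeta$ tend to those under $Q$. For small $\zeta$, all objects placed behind the core score below all core objects.*

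*Proof.* Drop the steps outside the core, and drop the trailing objects from the denominators of all core steps but the first. This gives

$$R_{\bar Q}(s)\ge R_Q(s|_{\rm core})+\alpha_i\ln\big(1+w(\text{behind})/w(\text{core})\big).$$

Spreading the added scores far apart shows that $\inf R_{\bar Q}=\min R_Q$.

Let $s^\zeta$ minimize $R_{Q^\zeta}$. For every fixed $s$ we have $(1-\zeta)R_{\bar Q}(s^\zeta)\le R_{Q^\zeta}(s)\to R_{\bar Q}(s)$. Thus $R_Q(s^\zeta|_{\rm core})\to\min R_Q$, and the logarithm tends to zero. A minimizing sequence of a finite convex function with a unique minimizer converges to that minimizer. Applying this modulo shifts proves both claims. □

Padding applies the same random map to each list, so it does not increase the total variation distance between the laws of two samples. We use the two-point method in the following form. If two sample laws are within total variation $1/4$ and require opposite orders for some pair, then every procedure errs with probability at least $3/8$ under one of them.

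*Proof of the bound $\rho_k/(16k)$ in Theorems 1 and 2.* We may assume $\rho_k\ge16k$. Take the core $1,\dots,k+1$ in the first positions, and put $a=k$, $b=k+1$ and $\xi=2k/\rho_k$.

Let $Q_0$ give probability $1/2$ each to the identity and to the identity with $a,b$ exchanged. Let $U$ be uniform on the lists ending in $b$. Define

$$Q=(1-2\xi)Q_0+\xi U+\xi\,\delta_{\rm id}.$$

This distribution is regular by strong connectivity. Each component satisfies the weak inequalities of Definition 1, and the last supplies strictness. So $Q$ and $Q^\zeta$ are rank-differentiable.

Since $b\in S_i$ for all $i\le k$, Eq. (2) gives $G_a\le(w_a/w_b)G_b$. Also $G_a\ge\xi\alpha_1/k=2\alpha_k$ and $G_b\le\alpha_k/2$. Hence $w_a/w_b\ge4$, and by Lemma 1 the pair $(a,b)$ is $k$-clear after padding.

Exchanging the names $a,b$ gives a distribution $Q'$ for which $(b,a)$ is $k$-clear after padding. The laws of the two samples are within $2\xi N\le1/4$ whenever $N\le\rho_k/(16k)$. □

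A cost of order $\rho_k$ also arises when the model is correct, at a smaller failure probability. In that case the limiting scores are the true parameters for every $\alpha$, so all factors have the same target.

**Proposition 1.** *For every $1\le N\le\rho_k$ there is a Plackett-Luce distribution with distinct parameters under which the sample fails with probability at least $1/(40k^2)$.*

*Proof.* Let $\xi=1/(8kN)$. Give objects $1,\dots,k-1$ distinct weights in $[1,2]$. Give $a=k$ weight $e\xi$ and $b=k+1$ weight $\xi$. Let the other weights be distinct and tend to zero. Then $(a,b)$ is $k$-clear.

Call a list *ordinary* if $\{y_a,y_b\}=\{k,k+1\}$, and *special* if $y_b=1$ and $y_a=k+1$. In the limit these events have probabilities at least $1-4k\xi$ and $\frac{\xi}{2k}(1-4k\xi)$. So the sample consists of one special list and $N-1$ ordinary lists with limiting probability at least

$$\frac{N\xi}{2k}(1-4k\xi)^N\ge\frac1{32k^2}.$$

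On the half-space $s_a\ge s_b$, the derivative

$$(\partial_a-\partial_b)L_p=\alpha_{y_b}-\alpha_{y_a}+\sum_i\alpha_i\big(p_i(a)-p_i(b)\big)$$

is at least $-\alpha_k$ for an ordinary list and at least $\alpha_1-\alpha_k$ for a special one. Its sum over such a sample is at least $\alpha_1-N\alpha_k\ge0$. Moving $s_a$ and $s_b$ to their average therefore does not increase $\hat R$, and the sample does not place $a$ above $b$. □

### 4.3 Case Revisit: Lower Bound from the Horizon

Let $m\ge20$ and $1=\alpha_1\ge\dots\ge\alpha_{9m}\ge0.9$. Let $Q_t$ give odds $1:t$ to the lists $\pi^A,\pi^B$ of Eq. (3). It is regular for $t>0$, since object $0$ is first in one list and last in the other. Put

$$t_0=\Big(\sum_{i=3m+1}^{9m}\alpha_i\Big)^{-1}\le\frac1{5.4m},\qquad \eta=200\,(2/3)^m<0.07.$$

**Lemma 2.** *Let $0<t\le1.08\,t_0$ and $m<j\le2m$, and let $w$ be given by the limiting scores of $Q_t$. If $t\le(1-\eta)t_0$, then $w_0\ge3w_j$. If $t\ge(1+\eta)t_0$, then $w_j\ge3w_0$.*

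*Proof.* Note that $t\le1/(5m)$. For $v\ge1$ let $V_v=w_v+\dots+w_{9m}$ and $u_v=\sum_{i=1}^v1/V_i$.

(1) *The tails decay geometrically.* Apply Eq. (1) to the indicator of $\{v,\dots,9m\}$, where $v\ge2$. The sum inside the expectation is at least $0.9\,V_vu_{v-1}$ on $\pi^A$, and at least $-9m$ on $\pi^B$. Thus $0.9\,V_vu_{v-1}\le9mt\le1.8$, that is, $u_{v-1}\le2/V_v$.

It follows that $u_v\ge\frac32u_{v-1}$ and $1/V_v\le u_v\le3/V_v$. The latter also holds for $v=1$. Therefore

$$V_i/V_v\ge\tfrac13(3/2)^{v-i}\qquad(1\le i\le v\le9m). \tag{4}$$

(2) *Each of the objects $1,\dots,3m$ carries a constant share of its tail.* Apply Eq. (1) to the indicator of such an object $v$. The sum is at most $w_v(1/V_1+u_v)-0.9\le4w_v/V_v-0.9$ on $\pi^A$, and at most $3m$ on $\pi^B$. As $3mt\le0.6$,

$$w_v\ge0.075\,V_v\qquad(1\le v\le3m). \tag{5}$$

(3) *The balance of object $0$.* With $p_i^B$ denoting the choice probabilities along $\pi^B$, Eq. (1) gives

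$$1-\frac{w_0}{w_0+V_1}=t\sum_{i=1}^{9m}\alpha_i\,p_i^B(0).$$

For $i\le3m$ object $1$ is still present, so $p_i^B(0)\le w_0/w_1$. For $i>3m$ we have $w_0/(w_0+V_{3m})\le p_i^B(0)\le1$.

If $t\le(1-\eta)t_0$, then $1-w_0/w_1\le0.6\,w_0/w_1+1-\eta$. By Eq. (5), $w_0\ge\eta w_1/1.6\ge\eta V_1/22$. By Eq. (4), $w_0/w_j\ge\eta(3/2)^m/66>3$.

If $t\ge(1+\eta)t_0$, then $1\ge(1+\eta)w_0/(w_0+V_{3m})$, so $w_0\le V_{3m}/\eta$. By Eqs. (4) and (5), $w_j/w_0\ge0.025\,\eta(3/2)^m=5$. □

*Proof of the bound $10^{-8}e^{\tau_k/111}$ in Theorem 1.* The bound is below $1$ when $\tau_k<1800$. Otherwise put $m=\lfloor\tau_k/90\rfloor\ge20$, and choose $i<k$ with $\sum_{l=i+1}^k\alpha_l=\tau_k\alpha_i$. Then $i+\tau_k\le k$, and for $0\le j\le9m$,

$$\tau_k\alpha_{i+j}\ge\sum_{l=i+j+1}^k\alpha_l\ge(\tau_k-j)\alpha_i\ge0.9\,\tau_k\alpha_i.$$

After division by $\alpha_i$, Lemma 2 applies to a core in positions $i,\dots,i+9m\le k$.

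Let $t_\pm=(1\pm\eta)t_0$. By Lemmas 1 and 2, the padded versions of $Q_{t_-}$ and $Q_{t_+}$ have $k$-clear pairs in opposite orders. A direct calculation for two-point distributions gives

$$\mathrm{KL}(Q_{t_+}\|Q_{t_-})\le\chi^2(Q_{t_+}\|Q_{t_-})\le\frac{(t_+-t_-)^2}{t_-}=\frac{4\eta^2t_0}{1-\eta}\le\frac{\eta^2}{24}.$$

By Pinsker's inequality, the sample laws are within $1/\sqrt{48}<1/4$ for all $N\le\eta^{-2}$. Finally, $\eta^{-2}=(9/4)^m/40000\ge10^{-5}e^{\tau_k/111}$. □

For ListMLE the core can fill almost the whole list. Take $n=700$, roughly the average list length of MQ2007-list reported in [9]. Then $m=77$ gives $N_{n-1}>10^{22}$.

## 5 UPPER BOUNDS

Fix a regular $P$ with limiting scores $s$, and number the objects so that $w_1\ge\dots\ge w_n$. For $a<b$ let $T=\min(y_a,y_b)$, and define

$$B_{ab}=\mathbb E\,\alpha_T,\qquad M_{ab}=\mathbb E\sum_{i\le T}\alpha_ip_i(a).$$

We call $M_{ab}$ the *exposure* of the pair. It controls how strongly the risk resists a change of $s_a-s_b$. The upper bounds rest on comparing it with $B_{ab}$.

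### 5.1 An Exposure Inequality

**Theorem 3.** *(i) For every regular $P$ and all $a<b$, we have $B_{ab}\le e\,n\,(2e)^{\tau_a}M_{ab}$.*

*(ii) If $P$ is also rank-differentiable, its limiting scores are non-increasing in the reference order. With that numbering, $B_{ab}\le2n^4M_{ab}$ for all $a<b$.*

*Proof of (i).* We apply Eq. (1) to a truncated logarithm of the tail weight. Let

$$V_j=w_j+\dots+w_n,\quad Z=e(2e)^{\tau_a}V_a,\quad \varphi(x)=\max\{0,\ln(Z/x)\},\quad h(j)=\varphi(V_{\min(j,a)}).$$

The function $h$ is nonnegative and non-decreasing, and $h(j)\le\varphi(V_j)$. For $j\ge a$ it takes its maximum value $1+\tau_a\ln(2e)$.

The numbers $w(S_i\cap\{j,\dots,n\})$, for $j\in S_i$, are the right endpoints of a partition of $[0,W_i]$ into intervals of lengths $w_j$. Each is at most $V_j$, and $\varphi$ is non-increasing. Hence

$$p_i(h)\le\frac1{W_i}\int_0^{W_i}\varphi(x)\,dx\le\min\Big\{\frac Z{W_i},\ \varphi(W_i)+1\Big\}. \tag{6}$$

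Fix a list $\pi$. Let $z$ be the list that keeps $\pi_T$ in position $T$ and puts all other objects in increasing order. By the rearrangement inequality,

$$\sum_{i\ne T}\alpha_ih(\pi_i)\ge\sum_{i\ne T}\alpha_ih(z_i)\ge\sum_{i>T}\alpha_ih(z_i). \tag{7}$$

Let $i>T$. The set $\{z_i,\dots,z_n\}$ consists of the $n-i+1$ lightest objects other than $\pi_T$, so its weight is at most $W_i$. It equals $\{j:j\ge z_i\}\setminus\{\pi_T\}$. If $\pi_T>z_i$, the omitted object is no heavier than $z_i$. Thus $W_i\ge V_{z_i}/2$ in all cases.

If $z_i<a$, then Eq. (6) gives $p_i(h)\le h(z_i)+\ln(2e)$. This case requires $i\le a$, because $z_i\ge i-1$. If $z_i\ge a$, then $p_i(h)\le\max h=h(z_i)$. Summing and using Eq. (7),

$$\sum_{i>T}\alpha_ip_i(h)\le\sum_{i\ne T}\alpha_ih(\pi_i)+\tau_a\ln(2e)\,\alpha_T=\sum_i\alpha_ih(\pi_i)-\alpha_T,$$

where the equality uses $\pi_T\ge a$. Take expectations, and apply Eq. (1) and then Eq. (6):

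$$B_{ab}\le\mathbb E\sum_{i\le T}\alpha_ip_i(h)\le\frac Z{w_a}M_{ab}\le e\,n\,(2e)^{\tau_a}M_{ab}.$$

*Proof of (ii).* Number the objects in the reference order. For a nonempty set $S$ let

$$c(S)=P(S_{n-|S|+1}=S),\qquad \mu(S)=c(S)\,\alpha_{n-|S|+1}/w(S).$$

Then Eq. (2) and the definition of exposure become

$$G_a=w_a\sum_{S\ni a}\mu(S),\qquad M_{ab}=w_a\sum_{S\supseteq\{a,b\}}\mu(S).$$

For $a<b$, exchanging the two objects shows that $G_a\ge G_b$, and that $c(A\cup\{a\})\le c(A\cup\{b\})$ whenever $a,b\notin A$. If $w_a<w_b$, a termwise comparison would give $G_a<G_b$, with strictness coming from the full set. Hence $w_a\ge w_b$.

Consequently, replacing a member of $S$ by a non-member of larger index does not decrease $\mu(S)$. So $\sum_{S\supseteq\{a,j\}}\mu(S)$ is non-decreasing in $j\ne a$. In particular, $M_{a,a+1}\le M_{ab}$.

Let $J=\{1,\dots,a+1\}$. The sets that contain $a$ and another member of $J$ contribute at most $nM_{a,a+1}$ to $G_a$. The other sets containing $a$ occur after position $T'$, the second-last position occupied by $J$. They contribute at most $n\,\mathbb E\alpha_{T'}$.

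Let $\mathcal E$ be the event that the last two members of $J$ are $a$ and $a+1$, in either order. The lists with any other given last pair map injectively into $\mathcal E$ by at most two exchanges. These exchanges preserve $T'$ and do not lower the probability. On $\mathcal E$ we have $T'=\min(y_a,y_{a+1})$, and $a$ is a heaviest member of $S_{T'}$, so $p_{T'}(a)\ge1/n$. Therefore

$$\mathbb E\alpha_{T'}\le\tbinom n2\,\mathbb E[\alpha_{T'}I_{\mathcal E}]\le\tfrac12n^3M_{a,a+1}.$$

It follows that $B_{ab}\le G_a+G_b\le2G_a\le(2n+n^4)M_{ab}\le2n^4M_{ab}$. □

### 5.2 From Exposure to Sample Size

**Theorem 4.** *There is an absolute constant $C$ such that the following holds for $K\ge1$, $N\ge8$ and $0<\delta<1$. The sample succeeds with probability at least $1-\delta$ if either*

*(a) $B_{ab}\le KM_{ab}$ for all $a<b$ with $a\le k$, and $N\ge Cn^{13}K^2\rho_k^2(\ln N)^2/\delta$; or*

*(b) $B_{ab}\le KM_{ab}$ for all $a<b$, and $N\ge Cn^{10}K^2\rho_k(\ln N)/\delta$.*

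Combining Theorem 3(i) with (a) and with (b) gives the two upper bounds of Theorem 1. Combining Theorem 3(ii) with (b) gives the upper bound of Theorem 2.

*Proof.* Scale so that $\alpha_1=1$. Put $D=\ln N$, $\epsilon=n^3/(\delta N)$ and $g_j=s_j-s_{j+1}\ge0$.

(1) *Top objects have large exposure.* Let $a\le k$. Every list has an object of index at least $k$ in its first $k$ positions, so $G_l\ge\alpha_k/n$ for some $l\ge k$. Since $p_i(l)\le p_i(a)$ for $i\le y_a$, Eq. (2) gives $G_l\le G_a+\mathbb E\sum_{i>y_a}\alpha_i\le nG_a$. As $B_{ab}\ge G_a$,

$$M_{ab}\ge\frac1{n^2\rho_kK}\qquad(a\le k,\ b>a). \tag{8}$$

(2) *Flows across thresholds.* At $s$, the sum of the first $j$ partial derivatives of $L_p$ equals $X_j-Y_j$, where

$$X_j=\sum_i\alpha_iI_{\{\pi_i>j\}}\sum_{l\le j}p_i(l),\qquad Y_j=\sum_i\alpha_iI_{\{\pi_i\le j\}}\sum_{l>j}p_i(l).$$

Both lie in $[0,n]$, and by Eq. (1) they have a common mean $\Phi_j$.

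We have $\sum_{l>j}p_i(l)\le ne^{-g_j}w_j/W_i$. The ratio $w_j/W_i$ equals $p_i(j)$ while $j$ is present, and it is at most $1$ whenever $\pi_i\le j$. Therefore

$$\Phi_j\le n^2e^{-g_j},\qquad \Phi_j\le ne^{-g_j}\big(M_{j,j+1}+nB_{j,j+1}\big). \tag{9}$$

(3) *Concentration.* Let $\hat f_j$ be the sample mean of $X_j-Y_j$. Let $\hat M_{ab}$ be the sample version of $M_{ab}$, still evaluated at $s$. Their variances are at most $2n\Phi_j/N$ and $nM_{ab}/N$. By Chebyshev's inequality and a union bound, with probability at least $1-\delta$,

$$\hat f_j^{\,2}\le\epsilon\Phi_j,\qquad \hat M_{ab}\ge M_{ab}-\sqrt{\epsilon M_{ab}}\ge\tfrac12(M_{ab}-\epsilon) \tag{10}$$

for all $j$ and all $a<b$. We assume this from now on.

(4) *Expansion of the empirical risk.* Fix a $k$-clear pair $(a,b)$ and any $s'$ with $s'_a\le s'_b$. In the sorted order of $s'$, shrink every consecutive gap larger than $D$ to $D$. This preserves the order. Each term $e^{s'_l-s'_{\pi_i}}$ increases by at most $e^{-D}$, so every loss increases by at most $n^2/N\le\epsilon$.

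It thus suffices to prove $\hat R(s')-\hat R(s)\ge2\epsilon$ for all such truncated $s'$. Put $d_j=s'_j-s'_{j+1}-g_j$, so that $|d_j|\le nD+g_j$. With $p_i'$ denoting the choice probabilities under $s'$, we have the exact identity

$$\hat R(s')-\hat R(s)=\sum_j\hat f_jd_j+\hat H,$$

where $\hat H$ is the sample mean of $\sum_i\alpha_i\mathrm{KL}(p_i\|p'_i)$.

Let $\sigma$ be the logistic function. For $u<v$, let $\beta_{uv}$ be the KL divergence between Bernoulli laws with means $\sigma(s_u-s_v)$ and $\sigma(s'_u-s'_v)$, in that order. While both objects are present, the chain rule gives $\mathrm{KL}(p_i\|p_i')\ge p_i(u)\beta_{uv}$. Hence $\hat H\ge\hat M_{uv}\beta_{uv}$ for every pair.

Pinsker's inequality gives $\beta_{ab}\ge2(\sigma(1)-\frac12)^2>\frac1{10}$. Averaging the lower bounds on $\hat H$, we obtain

$$\hat R(s')-\hat R(s)\ge\frac{M_{ab}-\epsilon}{40}+\sum_jF_j,\qquad F_j=\hat f_jd_j+\frac{\hat M_{j,j+1}\beta_{j,j+1}}{2n}. \tag{11}$$

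(5) *Case (a).* By Eqs. (9) and (10),

$$F_j\ge-n\sqrt\epsilon\,e^{-g_j/2}(nD+g_j)\ge-n^2D\sqrt\epsilon.$$

By Eq. (8), the right side of Eq. (11) is at least $2\epsilon$ once $n^5\rho_kKD\sqrt\epsilon$ is below a small absolute constant. This is condition (a).

(6) *Case (b).* Put $c_j=e^{-g_j}M_{j,j+1}\le ne^{-g_j}$. Eqs. (9) and (10) give $\hat f_j^{\,2}\le2n^2K\epsilon c_j$. We also have

$$\beta_{j,j+1}=\int_{g_j}^{g_j+d_j}(g_j+d_j-x)\,\sigma'(x)\,dx\ge\frac{e^{-g_j}}{22}\min\{d_j^2,|d_j|\}.$$

For $|d_j|\le1$ this follows from $\sigma'(x)\ge e^{-|x|}/4$, and for larger $|d_j|$ from convexity in $d_j$.

Suppose $c_j\ge2\epsilon$. Then $g_j\le D$, $|d_j|\le2nD$ and $\hat M_{j,j+1}\ge M_{j,j+1}/4$. Hence

$$F_j\ge\hat f_jd_j+\frac{c_jd_j^2}{352n^2D}\ge-\frac{88n^2D\hat f_j^{\,2}}{c_j}\ge-176\,n^4KD\epsilon.$$

Suppose instead $c_j<2\epsilon$, and let $x=\max\{0,g_j-D\}$. Since $ne^{-D}\le2\epsilon$, we have $c_j\le2\epsilon e^{-x}$. Hence

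$$F_j\ge-2n\sqrt K\,\epsilon\,e^{-x/2}(2nD+x)\ge-4n^2KD\epsilon.$$

Thus $\sum_jF_j\ge-176\,n^5KD\epsilon$. By Eq. (8), the right side of Eq. (11) is at least $2\epsilon$ once $n^7K^2\rho_kD\epsilon$ is below a small absolute constant. This is condition (b). □

### 5.3 Discussion

The table lists worst-case sample complexities for the top $k$ positions, up to factors polynomial in $n$.

| Position factor | Horizon $\tau_k$ | Under RDPS | Arbitrary distributions |
|---|---|---|---|
| ListMLE, top-$k$ ListMLE | $k-1$ | polynomial | $e^{\Theta(k)}$ |
| $1/i$ or $1/\log_2(1+i)$ | $\Theta(k)$ | polynomial | $e^{\Theta(k)}$ |
| $2^{n-i}-1$ | at most $1$ | $2^k$ | $2^k$ |
| $e^{-i/\sqrt k}$ | $\Theta(\sqrt k)$ | $e^{\sqrt k}$ | $e^{\Theta(\sqrt k)}$ |

The factor recommended in [9] has a real benefit. Its horizon is at most one, so by Theorem 3(i) the exposure of a pair is within $O(n)$ of $B_{ab}$ for every regular distribution. This excludes the flat risk of Section 3.1. However, the factor decays much faster than the best trade-off requires.

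Under RDPS, Theorem 3(ii) shows that clear pairs follow the reference order. Theorem 2 is therefore a finite-sample form of the consistency theorem of [9] for those pairs. Its lower bound shows that, with the recommended factor, no polynomial bound of this form exists for the whole ranking.

The barrier comes from the sequential likelihood and is not an effect of the margin convention alone. For the logistic loss summed over all pairs, the likelihood equations read $n-\mathbb Ey_a=\sum_{j\ne a}\sigma(s_a-s_j)$ (cf. [4]). A unit score gap then forces a gap of at least $\sigma(1)-\sigma(-1)$ in mean position. By Hoeffding's inequality, sorting by mean position recovers all such pairs from $O(n^2\ln n)$ lists.

## 6 CONCLUSION

For one query with unrestricted scores, we bounded the number of lists that p-ListMLE needs to recover the unit-margin pairs of its limiting ranking. Slow decay of the position factor allows an exponentially flat risk, and fast decay lets rare lists decide the order. For the whole ranking, in the worst case over distributions, the best balance costs $e^{\Theta(\sqrt n)}$ lists and is attained by $\alpha_i=e^{-i/\sqrt n}$. RDPS removes the first obstacle but not the second.

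These results concern estimation. Outside RDPS the limiting ranking depends on $\alpha$, and we make no claim about its NDCG. The polynomial factors are not optimized, and the sharp constant in the exponent remains open.
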